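# Between Maximum Score and Censored LAD: M-Estimators, Rates of Convergence and the Dimension of the Threshold Set

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study a linear median regression whose outcome is observed only through its position relative to a known compact set $K$ of thresholds. One threshold gives the maximum score model, and an interval gives censored regression. One regressor has coefficient one and a conditional density bounded above and, on a large interval, below. The other regressors are bounded. The error density is bounded above and, near zero, below. The data are iid ($r=1$), or β-mixing with $\sum_m m^{1/(r-1)}\beta(m)$ bounded ($r>1$).

We show that three worst-case rates over this class have the exponent $1/\{2+(2-1/r)(1-D)\}$, with three different dimensions $D$. For the LAD estimator that weights the thresholds by a measure $\mu$, $D$ is the lower $L^{2r}$ dimension of $\mu$. For the best estimator, $D$ is the lower Minkowski dimension of $K$. For the supremum over M-estimators with a fixed, integrable criterion that is Fisher consistent for the median, $D$ is the Hausdorff dimension of $K$. So all such M-estimators can be polynomially suboptimal. With iid data and thresholds $1,1/2,1/3,\dots$, the optimal rate is $n^{2/5}$, while none of them has exponent above $1/3$.

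Keywords: Empirical process methods, Censored Regression, Maximum Score Estimator, Minimax rate, Hausdorff dimension.

MSC: primary 62F12, secondary 62C20, 28A80.

## 1 Introduction

The maximum score estimator of Manski (1985) and the censored least absolute deviations (LAD) estimator of Powell (1984) are M-estimators for the same latent median regression. The first compares the latent outcome with one threshold, and the second with an interval of thresholds. With independent data their rates are $n^{1/3}$ (Kim and Pollard, 1990) and $n^{1/2}$. Caner (2006) presents them as the cases $\nu=1/2$ and $\nu=1$ of a general rate $n^{1/(4-2\nu)}$ for β-mixing data, where $\nu$ measures the continuity of the criterion. He gives no example between the two.

This suggests a question. If the outcome is observed through an arbitrary set $K$ of thresholds, what rate does $K$ allow, and can an M-estimator reach it?

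Parts of this setting have been studied. Powell (1991) applies quantile restrictions to monotone transformation models, and Lee (1992) extends maximum score to ordered responses. For one threshold, Chamberlain (1986) rules out root-$n$ estimation. Horowitz (1992, 1993) obtains optimal rates for one threshold under additional smoothness, using a bandwidth. Seo and Otsu (2018) develop cube root asymptotics under exponential β-mixing. Arias-Castro and Zheng (2020) study non-standard rates for matching non-smooth templates. We have not found a study of how the rate depends on the geometry of $K$.

We give three results, under the bounds on densities and mixing coefficients listed in Section 3. Theorem 1 gives the exact worst-case rate of every LAD estimator that puts fixed weights on the thresholds. For these criteria, Caner's continuity condition turns out to be necessary as well as sufficient. Theorem 2 gives the minimax rate for every $K$. Theorem 3 is the main result. It shows that the minimax exponent is set by the Minkowski dimension of $K$, whereas fixed Fisher consistent criteria are limited by its Hausdorff dimension. This remains true when the criterion depends on the regressors in an arbitrary measurable way.

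The last result starts from the known form of loss functions for quantiles (Thomson, 1979; Gneiting, 2011; Ehm et al., 2016). Dimitriadis, Fissler and Ziegel (2022) use such forms to characterize M-estimators. The same authors (2020) find models in which M-estimators miss the efficiency bound. Their gap is in the asymptotic variance, and ours is in the exponent of the rate.

Section 2 gives the model and definitions. Section 3 treats LAD estimators. Section 4 treats wider classes of estimators and gives examples. Section 5 concludes, and the proofs are in the Appendix. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_q$ for the $L^q$ norm, and $\asymp$ for equality up to constant factors.

## 2 The Model and Basic Definitions

The latent outcome is
$$y_i^*=t(x_i,\tau_0)+u_i,\qquad x=(v,z),\qquad t(x,\tau)=v+z'\tau .$$
The parameter $\tau_0$ lies in the closed unit ball $\Upsilon$ of $\mathbb R^p$. The first coordinate of $z$ is one, and $e$ denotes the first unit vector. The coefficient of $v$ is fixed at one, because a single threshold does not identify the scale.

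Let $K\subset[0,1]$ be known, compact and nonempty. We observe $W_i=(y_i,x_i)$, where
$$y_i=\min\{c\in K\cup\{\infty\}:c\ge y_i^*\}.$$
Equivalently, we learn for each $c\in K$ whether $y_i^*>c$.

For a criterion $f$, let $S_n(\tau)=n^{-1}\sum_{i\le n}f(W_i,\tau)$. An M-estimator is any measurable $\hat\tau_n\in\Upsilon$ with
$$S_n(\hat\tau_n)\ge\sup_{\tau\in\Upsilon}S_n(\tau)-n^{-2}.\tag{1}$$

For a probability measure $\mu$ on $K$, put $G(t)=\mu((-\infty,t))$. Then $G(y_i)=G(y_i^*)$. The **LAD estimator with weight $\mu$** uses
$$f(W,\tau)=-|G(y)-G(t(x,\tau))|.\tag{2}$$
For $K=\{0\}$ this is the maximum score estimator. For $K=[0,1]$ and Lebesgue measure it is Powell's estimator with censoring on both sides.

**Definition 1. (β-mixing).** *For a stationary sequence, $\beta(m)$ is the total variation distance between the joint law of the variables dated $\le0$ and those dated $\ge m$, and the product of their laws.*

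**Definition 2. (Modulus and volume).** *Let*
$$\omega_q(\delta)=\Big(\int_{\mathbb R}[G(t+\delta)-G(t)]^q\,dt\Big)^{1/q}.$$
*Let $V(\delta)$ be the Lebesgue measure of the set of points within distance $\delta$ of $K$.*

**Definition 3. (Dimensions).** *The lower $L^q$ dimension of $\mu$ and the lower Minkowski dimension of $K$ are*
$$D_q(\mu)=\frac1{q-1}\Big(q\liminf_{\delta\to0}\frac{\log\omega_q(\delta)}{\log\delta}-1\Big),\qquad \underline{\dim}_MK=1-\limsup_{\delta\to0}\frac{\log V(\delta)}{\log\delta}.$$
*The Hausdorff dimension $\dim_HK$ is the infimum of the $\alpha>0$ for which $K$ has countable covers by intervals $I$ with $\sum|I|^\alpha$ arbitrarily small.*

Every countable set has Hausdorff dimension zero, but its Minkowski dimension can be as large as one.

## 3 Rate of Convergence for LAD Estimators

Fix $r\ge1$ and $B\ge2$, and let $J=[-B-1,B+2]$. Fix also a constant $C_0$ that is sufficiently large in terms of $p$, $r$ and $B$.

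**Assumption A.1.** *If $r=1$, the $(x_i,u_i)$ are iid. If $r>1$, they are strictly stationary and $\sum_{m\ge1}m^{1/(r-1)}\beta(m)\le C_0$.*

**Assumption A.2.** *$\|z\|\le B$, and the eigenvalues of $Ezz'$ are at least $1/C_0$. Given $z$, the regressor $v$ has a density that is at most $C_0$ everywhere and at least $1/C_0$ on $J$.*

**Assumption A.3.** *Given $x$, the error $u$ has median zero and a density that is at most $C_0$ everywhere and at least $1/C_0$ on $[-1,1]$.*

Let $\mathcal P_r$ be the class of all models that satisfy A.1–A.3 with $\tau_0\in\Upsilon$. Caner's mixing condition, $\beta(m)=O(m^{-L})$ with $L>r/(r-1)$, implies that the series in A.1 converges. Below, $c$, $C$ and $n_0$ depend only on $p,r,B,C_0$. In particular they do not depend on $K$ or $\mu$.

Write $\omega=\omega_{2r}$, $f_\tau=f(\cdot,\tau)$ and $\mathbb G_ng=n^{-1/2}\sum_{i\le n}(g(W_i)-Eg(W_i))$.

**Lemma 1.** *Under A.1 and A.2, the criterion (2) satisfies, for all $n$ and $\delta>0$,*
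$$E\sup_{\|\tau-\tau_0\|\le\delta}|\mathbb G_n(f_\tau-f_{\tau_0})|\le C\omega(\delta).$$

**Definition 4. (The rate).** *Let $\delta_n(\mu)$ be the largest solution of $\sqrt n\,\delta^2=\omega(\delta)$.*

**Theorem 1.** *Let $\hat\tau_n$ be an LAD estimator with weight $\mu$.*

*(i) For all $n$ and $M>0$,*
$$\sup_{P\in\mathcal P_r}P\big(\|\hat\tau_n-\tau_0\|>M\delta_n(\mu)\big)\le C/M .$$

*(ii) For all $n\ge n_0$,*
$$\sup_{P\in\mathcal P_r}P\big(\|\hat\tau_n-\tau_0\|>c\,\delta_n(\mu)\big)\ge c .$$
*If $r=1$, this lower bound holds at every $P\in\mathcal P_1$ with $\|\tau_0\|\le1/2$.*

**Remarks.**

1. Part (i) is Caner's argument, with constants that are uniform in $\mu$. Part (ii) gives its converse. For fixed $\mu$ and $0<\nu\le1$, the error is $O_p(n^{-1/(4-2\nu)})$ uniformly over $\mathcal P_r$ if and only if $\omega_{2r}(\delta)=O(\delta^\nu)$. This is his $L^{2k}$ continuity condition for (2), with $k=r$.

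2. The bound $\omega_{2r}(\delta)=O(\delta)$ holds exactly when $\mu$ has a density in $L^{2r}$. So this is the condition for uniform root-$n$ consistency.

3. For $K=\{0\}$ we get $\delta_n=n^{-r/(4r-1)}$. Thus the cube root rate in Caner's Proposition 2 cannot hold uniformly over $\mathcal P_r$ when $r>1$. The proof there checks continuity in $L^2$, while the maximal inequality uses $L^{2r}$.

## 4 Various Classes of Estimators

### 4.1 Unrestricted estimators

Let $\delta_n^*$ be the unique solution of
$$n\,\delta^2\,V(\delta)^{2-1/r}=1.\tag{3}$$

**Theorem 2.** *For every $K$, every $n$ and every estimator $\tilde\tau_n$,*
$$\sup_{P\in\mathcal P_r}P\big(\|\tilde\tau_n-\tau_0\|\ge\delta_n^*/12\big)\ge1/4 .$$
*Conversely, let $\mu_n$ be uniform on a maximal $\delta_n^*$-separated subset of $K$. Then $\delta_n(\mu_n)\le8\delta_n^*$, so the LAD estimator with weight $\mu_n$ attains the rate $\delta_n^*$.*

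For fixed $K$, uniform root-$n$ estimation is therefore possible exactly when $K$ has positive Lebesgue measure. The optimal estimator discards thresholds that are too close together, and its criterion changes with $n$. We next ask whether that change can be avoided.

### 4.2 M-estimators with a fixed criterion

**Definition 5. (Admissible criteria).** *A measurable criterion $f(y,x,\tau)$, not depending on $n$, is admissible if the following hold.*

*(a) Fix any $x$ and any law of $y^*$ on at most two points. Then $Ef(y,x,\cdot)$ is maximized at every $\tau\in\Upsilon$ for which $t(x,\tau)$ is a median of $y^*$.*

*(b) Under each $P\in\mathcal P_1$ and for each $\tau\ne\tau_0$, the difference $f_\tau-f_{\tau_0}$ is integrable and has negative mean.*

Condition (a) is Fisher consistency for the median, required only for the simplest laws. Condition (b) says that the population criterion exists and identifies $\tau_0$. Every criterion (2) is admissible: $G$ maps medians to medians, and (b) follows from (9) below.

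The **exponent** of a sequence of estimators is the supremum of the $\gamma$ for which
$$\sup_{P\in\mathcal P_r}P\big(\|\hat\tau_n-\tau_0\|>n^{-\gamma}\big)\to0 .$$
Put
$$\Gamma_r(D)=\frac1{2+(2-1/r)(1-D)} .$$

**Theorem 3.** *Fix $K$ and $r\ge1$. Over the class $\mathcal P_r$:*

*(i) An LAD estimator with a fixed weight $\mu$ has exponent $\Gamma_r(D_{2r}(\mu))$.*

*(ii) The supremum of the exponents of M-estimators with admissible criteria is $\Gamma_r(\dim_HK)$.*

*(iii) The largest exponent of any sequence of estimators is $\Gamma_r(\underline{\dim}_MK)$.*

**Remarks.**

1. If $\dim_HK<\underline{\dim}_MK$, every M-estimator with an admissible criterion misses the minimax rate by a power of $n$, at least along a subsequence.

2. An admissible criterion can favor a particular $\tau_0$ by placing its weight near $t(x,\tau_0)$. The proof shows that it must then perform poorly at some other value. The least favorable model in (ii) may change with $n$.

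### 4.3 Examples

#### 4.3.1 Transformed censored outcomes and Cantor thresholds

**Proposition 1.** *(i) Let $K=[0,1]$ and $G(t)=t^\lambda$ on $[0,1]$, with $0<\lambda\le1$. Then*
$$\delta_n(\mu)\asymp\begin{cases}n^{-1/(4-2\lambda-1/r)},&\lambda<1-1/(2r),\\ n^{-1/2}(\log n)^{1/(2r)},&\lambda=1-1/(2r),\\ n^{-1/2},&\lambda>1-1/(2r).\end{cases}$$

*(ii) Let $K$ be a symmetric self-similar Cantor set of dimension $\alpha\in(0,1)$, and let $\mu$ be its natural measure. Then $\delta_n(\mu)\asymp\delta_n^*\asymp n^{-\Gamma_r(\alpha)}$.*

The power transformations in (i) join censored LAD ($\lambda=1$) to maximum score ($\lambda\to0$). Even with iid data, taking square roots of censored outcomes costs a factor $\sqrt{\log n}$. By (ii), every power of $n$ between $n^{1/3}$ and $n^{1/2}$ is the rate of a rate-optimal M-estimator in some iid threshold model.

#### 4.3.2 Rounded outcomes

**Proposition 2.** *Let $r=1$.*

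*(i) If $K$ consists of $N\ge2$ equally spaced points from $0$ to $1$, then $\delta_n^*\asymp\max\{n^{-1/2},(nN)^{-1/3}\}$, uniformly in $N$.*

*(ii) If $K=\{0\}\cup\{1/k:k\ge1\}$, then $\delta_n^*\asymp n^{-2/5}$.*

*(iii) If $K=\{0\}\cup\{1/\log k:k\ge3\}$, then $\delta_n^*=O(\sqrt{\log n/n})$.*

*In (ii) and (iii), no M-estimator with an admissible criterion has exponent above $1/3$.*

By (i), a root-$n$ rate requires a number of categories at least of order $\sqrt n$. Case (ii) arises when $y^*$ is a speed and the duration $1/y^*$ is recorded in whole days. In case (iii) the data permit a nearly parametric rate, but no fixed admissible criterion has a better exponent than one threshold would give.

## 5 Conclusion

Under A.1–A.3, the geometry of the threshold set determines the worst-case rates between maximum score and censored LAD. Fixed admissible criteria are limited by the Hausdorff dimension. The Minkowski dimension gives the minimax exponent, and it is reached by thinning the thresholds at a scale that depends on $n$. We have not treated limit laws, or the estimation of the coefficient of $v$.

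## Appendix

Put $q=2r$ and $r'=r/(r-1)$, with $1/r'=0$ when $r=1$. Expectations of suprema are outer expectations where necessary.

An increment of $G$ over length $k\delta$ is a sum of $k$ nonnegative increments over length $\delta$. Hence $k^{1/q}\omega(\delta)\le\omega(k\delta)\le k\omega(\delta)$ for integers $k$, and
$$(M/2)^{1/q}\omega(\delta)\le\omega(M\delta)\le2M\omega(\delta)\qquad(M\ge1).\tag{4}$$

The function $G(t+\delta)-G(t)$ is at most one, has integral $\delta$, and vanishes outside $[-\delta,1]$. So $\omega(\delta)\le\delta^{1/q}$, and $\omega(\delta)\ge\delta/2$ for $\delta\le1$. Since $\omega$ is continuous, $\delta_n=\delta_n(\mu)$ exists and
$$1/(2\sqrt n)\le\delta_n\le n^{-1/(4-1/r)}.\tag{5}$$

Finally, $[t,t+\delta)\subset[t',t'+2\delta)$ for all $t'\in[t-\delta,t]$. Integrating over $t'$ gives
$$\sup_t\,[G(t+\delta)-G(t)]\le2\delta^{-1/q}\omega(\delta).\tag{6}$$

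**Proof of Lemma 1.** This is the chaining argument of Doukhan, Massart and Rio (1995). We include it to obtain uniform constants.

Consider at most $e^h$ functions, where $h\ge1$, with $|g|\le A$ and $\|g\|_q\le\sigma$. For $r>1$ and $1\le m\le n$, their Lemma 3 gives
$$E\max|\mathbb G_ng|\le C\big(\sigma\sqrt h+Amh/\sqrt n+A\sqrt n\,\beta(m)\big).\tag{7}$$
That lemma is stated for their norm $\|\cdot\|_{2,\beta}$, which is at most $C\|\cdot\|_q$ by A.1 and Hölder's inequality. A.1 also gives $\beta(m)\le Cm^{-r'}$. For $h\le n$, take $m=\lceil(n/h)^{1/(r'+1)}\rceil$ to get
$$E\max|\mathbb G_ng|\le C\sqrt h\,\big(\sigma+A(h/n)^{1/(2q-2)}\big).\tag{8}$$
This bound is trivial for $h>n$. For $r=1$ it follows from Bernstein's inequality.

Take nested partitions of $\{\tau\in\Upsilon:\|\tau-\tau_0\|\le\delta\}$. Level $0$ has one cell. Level $k$ has at most $e^{h_k}$ cells of diameter at most $C\delta2^{-qk}$, where $h_k=C(k+1)$. Let $\pi_k\tau$ be a fixed point of the cell of $\tau$, with $\pi_0\tau=\tau_0$.

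Let $\Delta_k=G(\sup t)-G(\inf t)$, where the extremes of $t(x,\cdot)$ are taken over that cell. Then $\Delta_k$ decreases in $k$ and bounds the oscillation of $f$ on the cell. By A.2 and (4), $\|\Delta_k\|_q\le\sigma_k:=C2^{-k}\omega(\delta)$.

Set $A_k=\sigma_k(n/h_{k+1})^{1/(2q-2)}$, and let $\kappa$ be the first $k$ with $\Delta_k>A_k$. Since $A_k\to0$, the following expansion converges uniformly:
$$f_\tau-f_{\tau_0}=\sum_{k\ge1}(f_{\pi_k\tau}-f_{\pi_{k-1}\tau})1\{\kappa\ge k\}+\sum_{k\ge0}(f_\tau-f_{\pi_k\tau})1\{\kappa=k\}.$$

The $k$th term of the first sum ranges over at most $e^{h_k}$ functions. They are bounded by $A_{k-1}$ and have norm at most $\sigma_{k-1}$. By (8), this term contributes at most $C\sigma_{k-1}\sqrt{h_k}$.

The $k$th term of the second sum is dominated by $\Delta_k1\{\kappa=k\}$, whose mean is at most
$$\sigma_k^q/A_k^{q-1}=\sigma_k\sqrt{h_{k+1}/n}.$$
For $k\ge1$ there are at most $e^{h_k}$ dominating functions, each bounded by $A_{k-1}$, so (8) applies to them. For $k=0$ there is only one, and the bound on its mean suffices. This term therefore contributes at most $C\sigma_k\sqrt{h_{k+1}}$. Summing over $k$ proves the lemma. ■

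**Proof of Theorem 1(i).** With $t=t(x,\tau)$ and $t_0=t(x,\tau_0)$,
$$f_\tau-f_{\tau_0}=\int(2\cdot1\{y^*>w\}-1)\,(1\{t>w\}-1\{t_0>w\})\,\mu(dw).$$
Given $x$, the mean of the first factor has the sign of $t_0-w$. Its size is at least $2C_0^{-1}\min(|t_0-w|,1)$. The second factor vanishes unless $w$ lies between $t_0$ and $t$, and then it has the opposite sign.

Fix $w$ and $z$. Integrate over the relevant $v$ with $|t_0-w|\le1$, all of which lie in $J$. This gives
$$E(f_{\tau_0}-f_\tau)\ge C_0^{-2}E\min(|z'(\tau-\tau_0)|,1)^2\ge c\|\tau-\tau_0\|^2.\tag{9}$$

By (5), $n^{-2}\le4\delta_n^2$. For $M$ larger than a constant, apply (1), (9), Lemma 1 and Markov's inequality on each shell $2^{j-1}M\delta_n<\|\tau-\tau_0\|\le2^jM\delta_n$. Using (4),
$$P(\|\hat\tau_n-\tau_0\|>M\delta_n)\le\sum_{j\ge1}\frac{C\omega(2^jM\delta_n)}{\sqrt n\,4^jM^2\delta_n^2}\le\frac CM .$$
Enlarging $C$ covers the remaining $M$. ■

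The lower bounds use four lemmas. The first is the classical characterization of quantile losses, adapted to thresholds.

**Lemma 2.** *Let $f$ satisfy Definition 5(a). For each $x$, the formula $G_x(t(x,\tau))=f(\infty,x,\tau)$ defines a nondecreasing function on the interval $t(x,\Upsilon)$. It is constant on every subinterval that misses $K$. For $t=t(x,\tau)$ and $t'=t(x,\tau')$,*
$$|f_{\tau'}-f_\tau|\le|G_x(t')-G_x(t)|,$$
*and*
$$f_{\tau'}-f_\tau=\operatorname{sgn}(y^*-t)\,[G_x(t')-G_x(t)]\quad\text{if }|y^*-t|>|t'-t| .$$
*For the criterion (2), $G_x=G-1$.*

**Proof.** Let $t\le t'$, and write $D(w)$ for $f_{\tau'}-f_\tau$ when $y^*=w$. Take $w_1\le t\le t'\le w_2$. Both $t$ and $t'$ are medians of the law with mass $1/2$ at each of $w_1$ and $w_2$. Hence $D(w_1)+D(w_2)=0$. So $D$ equals a constant $d$ on $[t',\infty)$ and equals $-d$ on $(-\infty,t]$.

If $t=t'$, this forces $D\equiv0$, so $G_x$ is well defined. Taking $w$ large gives $d=G_x(t')-G_x(t)$. The point mass at $t'$ gives $d\ge0$. If $[t,t']$ misses $K$, then $t$ and $t'$ produce the same $y$, so $d=-d=0$.

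For $t<w<t'$, split the difference at a parameter with index $w$. This gives
$$D(w)=[G_x(w)-G_x(t)]-[G_x(t')-G_x(w)],$$
so $|D(w)|\le d$. ■

Suppose now that the sample is divided into runs, and that $(x,u)$ is constant on each run. Run $j$ has value $(x_j,u_j)$ and covers $\ell_j$ of the dates $1,\dots,n$. We call the collection of the $(\ell_j,x_j)$ the *design*. An iid sample has all $\ell_j=1$.

**Lemma 3.** *Let $f$ satisfy Definition 5(a). Suppose that, given the design, the $u_j$ are independent and satisfy A.3. Let $\tau_-$ and $\tau_+=\tau_-+\delta e$ lie in $\Upsilon$. Let $\tau_0=\tau_-+\theta e$, with $0<B\rho\le\theta\le\delta-B\rho$. Put*
$$a(x)=G_x(t(x,\tau_+))-G_x(t(x,\tau_-)),$$
$$b(x)=G_x(t(x,\tau_0)+B\rho)-G_x(t(x,\tau_0)-B\rho),$$
*and $s^2=\sum\ell_j^2a(x_j)^2$, $s_0^2=\sum\ell_j^2b(x_j)^2$. There is a constant $C_1$ such that every M-estimator satisfies*
$$P(\|\hat\tau_n-\tau_0\|>\rho)\ge\frac1{16}\,P\Big(s\ge C_1\big(s_0+\delta\textstyle\sum\ell_ja(x_j)+1/n\big)\Big).$$

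**Proof.** Condition on a design in the event on the right. The signs $\varepsilon_j=\operatorname{sgn}u_j$ are then independent and fair. Let $U=\{\tau\in\Upsilon:\|\tau-\tau_0\|\le\rho\}$ and
$$X(\tau)=\sum_j\varepsilon_j\ell_j\big[G_{x_j}(t(x_j,\tau))-G_{x_j}(t(x_j,\tau_0))\big].$$
By Lemma 2, for $\tau\in U\cup\{\tau_-,\tau_+\}$,
$$|nS_n(\tau)-nS_n(\tau_0)-X(\tau)|\le R:=2\sum\ell_ja(x_j)1\{|u_j|\le\delta\}.$$
By A.3, $ER\le4C_0\delta\sum\ell_ja(x_j)$.

As a function of $\tau$, each coefficient in $X$ has superlevel sets that are half-spaces or trivial. The coefficient vectors therefore form a VC-subgraph class, with index bounded in terms of $p$. On $U$ this class has envelope $(\ell_jb(x_j))_j$. The entropy bound for Rademacher sums gives $E\sup_U|X|\le Cs_0$ (van der Vaart and Wellner, 1996, Theorem 2.6.7 and Corollary 2.2.8). For $C_1$ large, Markov's inequality then gives
$$P\big(\textstyle\sup_U|X|+2R+1/n\ge s/4\big)\le1/32 .$$

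The difference $X(\tau_+)-X(\tau_-)$ has variance $s^2$. So $X(\tau_1)$ has variance at least $s^2/4$ for some $\tau_1\in\{\tau_-,\tau_+\}$. The fourth moment of a Rademacher sum is at most three times its squared variance. By the Paley–Zygmund inequality and symmetry, $P(X(\tau_1)\ge s/4)\ge3/32$.

Thus $S_n(\tau_1)>\sup_US_n+n^{-2}$ with conditional probability at least $1/16$. On that event, (1) forces $\hat\tau_n\notin U$. ■

We use the following reference law $P_0$ for $x$. The regressor $v$ is uniform on $J$. The coordinates of $z$ after the first are independent of $v$ and of each other, and uniform on $\{\pm p^{-1/2}\}$. This law satisfies A.2.

Call a bounded function $H(x)\in\{1,2,\dots\}$ *feasible* if $H\equiv1$ when $r=1$, and $E_0[H^{r'};H>1]\le1/4$ when $r>1$. Put $\eta=E_0(1/H)\in[3/4,1]$ and $dQ=dP_0/(\eta H)$.

Draw pairs $(x,u)$ independently, with $x\sim Q$ and with any conditional law of $u$ that satisfies A.3. Hold each pair for $H(x)$ periods. The stationary version of this *run process* has $x_i\sim P_0$, with a uniform position inside the current run. Holding constructions of this kind appear in Doukhan, Massart and Rio (1994). The coupling below is the usual one for renewal processes.

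**Lemma 4.** *If $H$ is feasible, the run process satisfies A.1–A.3.*

**Proof.** Only A.1 with $r>1$ needs proof. Attach an independent draw of $(x,u)$ to each date $i\ge1$, to be used if a run starts at $i$. Drive two copies of the process with these draws, from independent stationary states at date $0$. They agree from the first date $T\ge1$ at which both start a run. Hence $\beta(m)\le P(T>m)$, and $\sum m^{r'-1}\beta(m)\le ET^{r'}$.

Let $T_0$ be the later of the two first starting dates. Then $ET_0^{r'}\le2E_0H^{r'}\le5/2$. Given $T_k$, advance the lagging copy to its first starting date $T_{k+1}\ge T_k$. Stop if the overshoot $O_k=T_{k+1}-T_k$ is zero, and set all later overshoots to zero.

Each stage uses fresh draws. An overshoot of $m\ge1$ requires a run that starts at some $i<T_k$ and has length $T_k-i+m$. Its conditional probability is therefore at most $Q(H>m)$. Moreover,
$$\sum_{m\ge1}m^{r'}Q(H>m)\le\eta^{-1}E_0[H^{r'};H>1]\le1/3 .$$
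It follows that $EO_k^{r'}\le3^{-k-1}$. Minkowski's inequality, applied to $T=T_0+\sum O_k$, bounds $ET^{r'}$ by a constant that depends only on $r$. We take $C_0$ to be at least this constant. ■

**Lemma 5.** *Let $f$, $\tau_\pm$, $\delta$ and $a$ be as in Lemma 3. Let $H$ be feasible, let $0\le\varphi\le a$ almost everywhere, and put $\sigma^2=nE_0[H\varphi^2]$. Suppose that $n\ge n_0$ and*
$$\sup H\varphi\le\sigma/30,\qquad\sigma\ge56C_1(n\delta E_0a+1/n).\tag{10}$$
*Then some $P\in\mathcal P_r$ has $P(\|\hat\tau_n-\tau_0\|>c\delta)\ge1/64$.*

**Proof.** Use the run process with $u$ uniform on $[-2,2]$. The law of its design does not depend on $\tau_0$.

Consider the first $m=\lceil n/20\rceil$ runs that start after date $0$. They end at a date with mean at most $5/4+4m/3\le n/10$. So with probability at least $0.9$ they are complete by date $n$.

Let $Y$ be the sum of $(H\varphi)^2$ over these runs. Then $EY\ge\sigma^2/20$ and $\operatorname{Var}Y\le(\sigma/30)^2EY$. By Chebyshev's inequality, $Y\ge\sigma^2/40$ with probability at least $0.9$. By Markov's inequality, $\sum\ell_ja(x_j)\le4nE_0a$ with probability at least $3/4$. Hence, with probability at least $1/2$,
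$$s\ge\sigma/7\ge2C_1\big(\delta\textstyle\sum\ell_ja(x_j)+1/n\big).\tag{11}$$

Let $k=\lceil8C_1^2\rceil$ and $\rho=\delta/(2Bk)$. Consider the $k$ candidates $\tau_0=\tau_-+(2l-1)B\rho e$, for $l=1,\dots,k$. Their functions $b$ are nonnegative and sum to $a$. So their values of $s_0^2$ sum to at most $s^2$. For every design, at least half of the candidates therefore satisfy $s\ge2C_1s_0$.

Some fixed candidate then satisfies both this inequality and (11) with probability at least $1/4$. Apply Lemma 3 at that candidate. ■

**Proof of Theorem 1(ii).** Let $\delta=\epsilon\delta_n$, where $\epsilon$ is a small constant. By (4),
$$\sqrt n\,\omega(\delta)\ge n\delta^2/(2\epsilon),\qquad\sqrt n\,\omega(\delta)\ge\epsilon/4,\tag{12}$$
where the second bound uses $\omega(\delta)\ge\delta/2$ and (5).

Take $\tau_-=0$ and $\varphi=a$. Then $a(x)=G(v+\delta)-G(v)$ and $E_0a\le\delta$. Put $\xi=(4E_0a^q)^{1/q}\asymp\omega(\delta)$ and
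$$H=\max\{1,\lfloor(a/\xi)^{q-2}\rfloor\},$$
with $H\equiv1$ when $r=1$. This $H$ is feasible, because $(q-2)r'=q$ for $r>1$. Since $H\ge(a/\xi)^{q-2}/2$, we have $\sigma^2\ge n\xi^2/8$.

By (12), the second condition in (10) holds for $\epsilon$ small and then $n$ large. By (6) and (5),
$$\sup Ha\le C\xi\,\delta^{-(1-1/q)}=o(\sqrt n\,\xi),$$
uniformly in $\mu$. This gives the first condition, and Lemma 5 applies.

Now let $r=1$, and fix any $P\in\mathcal P_1$ with $\|\tau_0\|\le1/2$. Take $\tau_\pm=\tau_0\pm\delta e/2$. The index $t(x,\tau_0)$ has a density that is at most $C_0$, and at least $1/C_0$ on $[-1,2]$. Using (4),
$$Ea^2\ge\omega(\delta)^2/C_0,\qquad Eb^2\le C(\rho/\delta)\,\omega(\delta)^2,\qquad Ea\le C_0\delta .$$
By (6), $\sup a=o(\sqrt n\,\omega(\delta))$. Chebyshev's inequality gives $s^2\ge n\omega(\delta)^2/(2C_0)$ with probability tending to one, uniformly in $P$ and $\mu$.

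Take $\rho/\delta$ and $\epsilon$ to be small constants. By Markov's inequality and (12), the event in Lemma 3 has probability at least $1/2$ for large $n$. This proves the claim. ■

**Proof of Theorem 2.** *Upper bound.* Let $\delta=\delta_n^*$, and let $N$ be the number of points in the separated set. By maximality, $V(\delta)\le4N\delta$. Each interval $[t,t+\delta)$ contains at most one of the points. Hence, by (3),
$$\omega(\delta)=\delta(N\delta)^{1/q-1}\le4\delta V(\delta)^{1/q-1}=4\sqrt n\,\delta^2 .$$
By (4), $\omega(M\delta)<\sqrt n(M\delta)^2$ for $M>8$. So $\delta_n(\mu_n)\le8\delta$.

*Lower bound.* Note that $\delta_n^*\le1$. Let
$$\delta=\delta_n^*/6,\qquad F=\{x:\operatorname{dist}(v,K)\le2\delta\},\qquad\pi=P_0(F)\le V(\delta_n^*).$$
Set $H=H_F:=\max\{1,\lfloor(4\pi)^{-1/r'}\rfloor\}$ on $F$, and $H=1$ elsewhere. This $H$ is feasible. We compare two run processes with this $H$.

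In the first, $\tau_0=0$ and $y^*-v$ is uniform on $[-2,2]$. In the second, $\tau_0=\delta e$, and $y^*-v$ has the following density on $[-2,2]$.

- For $x\notin F$, it is $1/8$ on $[-\delta,\delta]$, $1/2$ on $(\delta,2\delta]$, and $1/4$ elsewhere.
- For $x\in F$, it is $1/\{2(2+\delta)\}$ on $[-2,\delta]$ and $1/\{2(2-\delta)\}$ on $(\delta,2]$.

Both densities have median $\delta$, and both models belong to $\mathcal P_r$.

For $x\notin F$, mass has moved only inside an interval that contains no threshold. So $y$ has the same conditional law in the two models. For $x\in F$, the Kullback–Leibler divergence of the second latent law from the first is $-\frac12\log(1-\delta^2/4)\le\delta^2$.

The design has the same law in both models. The expected number of runs in $F$ that meet the sample is at most $1+n\pi/H_F$. The divergence between the laws of the observed samples is therefore at most
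$$\delta^2\big(1+8n\pi^{1+1/r'}\big)\le9/36,$$
by (3) and $1+1/r'=2-1/r$. By Pinsker's inequality, their total variation distance is below $1/2$. The two parameters are $\delta$ apart. So in one of the models any estimator errs by at least $\delta/2$ with probability at least $1/4$. ■

**Proof of Theorem 3.** *(i)* By Theorem 1, the exponent is $\liminf\log\delta_n/\log(1/n)$. Let $\nu=\liminf_{\delta\to0}\log\omega(\delta)/\log\delta$, and let $\epsilon>0$ be small.

Since $\omega(\delta)\le\delta^{\nu-\epsilon}$ for all small $\delta$, we have $\delta_n\le n^{-1/(4-2\nu+2\epsilon)}$ for large $n$. Also $\omega(\delta)\ge\delta^{\nu+\epsilon}$ along a sequence $\delta\to0$. For such $\delta$ and $n=\lfloor\delta^{2\nu+2\epsilon-4}\rfloor$, we have $\delta_n\ge\delta$. So the exponent is $1/(4-2\nu)=\Gamma_r(D_q(\mu))$.

*(iii)* By Theorem 2, the largest exponent is $\liminf\log\delta_n^*/\log(1/n)$. By (3),
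$$\frac{\log(1/n)}{\log\delta_n^*}=2+(2-1/r)\frac{\log V(\delta_n^*)}{\log\delta_n^*}.$$
Since $V$ is monotone, $\delta_{n+1}^*/\delta_n^*\to1$. So the upper limit along $\delta_n^*$ equals the upper limit over all $\delta\to0$, and the claim follows.

*(ii), attainment.* Let $0<\alpha<\dim_HK$. By Frostman's lemma (Mattila, 1995, Theorem 8.8), $K$ carries a probability measure with $\mu(I)=O(|I|^\alpha)$ uniformly over intervals $I$. Then $\omega(\delta)^q=O(\delta^{\alpha(q-1)+1})$, so $D_q(\mu)\ge\alpha$. Now apply (i). If $\dim_HK=0$, any $\mu$ will do.

*(ii), impossibility.* If $\dim_HK=1$, the claim follows from (iii). Otherwise fix $\alpha\in(\dim_HK,1)$ and an admissible $f$. In the rest of this proof, constants may depend on $f$, $K$ and $\alpha$.

*Step 1: the weight of the criterion.* Let $m_x$ be the Stieltjes measure of $G_x$ on $(v-1,v+1)$. By Lemma 2 it is supported on $K$. Since $K$ is a null set, for each fixed interval $I=[\theta_-,\theta_+)\subset[0,1/2)$,
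$$a_I(x):=G_x(v+\theta_+)-G_x(v+\theta_-)=m_x(v+I)\qquad P_0\text{-a.s.}$$
Define a measure on pairs $(x,\theta)$, with $\theta\in[0,1/2)$, by
$$\Lambda(dx,d\theta)=P_0(dx)\,m_x(v+d\theta).$$

Its total mass is $E_0a_{[0,1/2)}$. This is positive and finite. To see this, apply Definition 5(b) and Lemma 2 to the iid model with $x\sim P_0$, $\tau_0=0$ and $u$ uniform on $[-2,2]$, at $\tau=e/2$. Choose $A$ so that
$$\mathcal X=\{x:a_{[0,1/2)}(x)\le A\}$$
satisfies $\Lambda(x\in\mathcal X)>0$.

*Step 2: a scale at which the weight is concentrated.* For any $j_0$, the set $K$ has a cover by dyadic intervals of length at most $2^{-j_0}$ with $\sum|I|^\alpha\le1$. Let $K_j$ be the union of those of length $2^{-j}$. There are at most $2^{j\alpha}$ of them.

The measure $\Lambda$ is concentrated on $\{v+\theta\in K\}$, and $\sum j^{-2}<\infty$. So some $j\ge j_0$ satisfies
$$\Lambda(x\in\mathcal X,\ v+\theta\in K_j)\ge cj^{-2},$$
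with $c$ independent of $j_0$. Thus $j$ can be taken arbitrarily large. Put $\delta=2^{-j}$.

*Step 3: a location.* For each dyadic $I\subset[0,1/2)$ of length $\delta$, let
$$F_I=\mathcal X\cap\{v\in K_j-I\},\qquad M_I=E_0a_I+\delta .$$
Then $P_0(F_I)\le2\delta^{1-\alpha}$. Summing over $I$, we have $\sum E_0[a_I;F_I]\ge cj^{-2}$ and $\sum M_I\le C$. So some $I$ satisfies
$$E_0[a_I;F_I]\ge cj^{-2}M_I .$$

The points where $a_I\le cj^{-2}M_I/2$ contribute at most half of this lower bound. On the rest of $F_I$, the function $a_I$ lies between $cj^{-2}\delta/2$ and $A$. This range contains $O(j)$ dyadic levels. Hence there are $h>0$ and $F\subset F_I$ such that, with $\pi=P_0(F)$,
$$a_I\ge h\ \text{ on }F,\qquad h\pi\ge cj^{-3}M_I,\qquad\pi\le2\delta^{1-\alpha}.\tag{13}$$

*Step 4: the least favorable model.* For large $j$, put $H=H_F:=\lfloor(4\pi)^{-1/r'}\rfloor$ on $F$ and $H=1$ elsewhere. This $H$ is feasible. Take
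$$\varphi=h1_F,\qquad\tau_\pm=\theta_\pm e,\qquad n=\Big\lfloor\frac{H_F}{\pi\delta^2j^8}\Big\rfloor .$$
Then $\sigma^2=n\pi H_Fh^2$. The first condition in (10) reads $n\pi/H_F\ge900$. It holds for large $j$, since $n\pi/H_F\asymp4^jj^{-8}$.

For the second condition, (13) gives
$$\frac{\sigma}{n\delta M_I}\ge\frac c{j^3\delta}\sqrt{\frac{H_F}{n\pi}}\ge cj .$$
Also $n\ge\delta^{-2}j^{-8}/2$, so $1/n\le n\delta^2$ for large $j$. Hence $n\delta E_0a_I+1/n\le n\delta M_I$, and the second condition holds.

By Lemma 5, some $P\in\mathcal P_r$ has $P(\|\hat\tau_n-\tau_0\|>c\delta)\ge1/64$. Finally, by (13),
$$n\ge c\,\pi^{-1-1/r'}\delta^{-2}j^{-8}\ge c\,\delta^{-1/\Gamma_r(\alpha)}j^{-8}.$$
For every $\gamma>\Gamma_r(\alpha)$, this gives $c\delta>n^{-\gamma}$ once $j$ is large. Since $n\to\infty$ with $j$, the exponent is at most $\Gamma_r(\alpha)$. Let $\alpha\downarrow\dim_HK$. ■

**Proof of Proposition 1.** For (i), split the integral defining $\omega$ at $t=\delta$. For small $\delta$,
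$$\omega(\delta)^q\asymp\delta^{\lambda q+1}+\delta^q\int_\delta^1t^{(\lambda-1)q}\,dt .$$
Solving $\sqrt n\delta^2=\omega(\delta)$ gives the three cases.

For (ii), $V(\delta)\asymp\delta^{1-\alpha}$ and $\mu(I)=O(|I|^\alpha)$. The second fact gives $\omega(\delta)^q=O(\delta^{1+\alpha(q-1)})$. Hölder's inequality gives $\delta\le\omega(\delta)V(\delta)^{1-1/q}$, which is the matching lower bound. Substitute in Definition 4 and in (3). ■

**Proof of Proposition 2.** In (i), $V(\delta)\asymp\min(1,N\delta)$ for $\delta\le1$.

In (ii), the points with $k\ge\delta^{-1/2}$ have gaps at most $\delta$ and span an interval of length $\asymp\delta^{1/2}$. There are at most $\delta^{-1/2}$ other points. So $V(\delta)\asymp\delta^{1/2}$.

In (iii), the points with $k\ge1/\delta$ have gaps at most $\delta$. So $V(\delta)\ge c/\log(1/\delta)$ for small $\delta$.

Substituting in (3) gives the three rates. The sets in (ii) and (iii) are countable, so the last claim follows from Theorem 3(ii). ■
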